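\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Round Complexity of Extrapolated Local Gradient Descent:\\
Tight Deterministic Bounds near a Strongly Convex Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many federated learning methods let each client take $L$ gradient steps with a constant step size and then extrapolate. The extrapolation may happen on the server or, as in the one-step Anderson acceleration method FedOSAA, on the clients. We determine, up to absolute constants, how many rounds the best deterministic method of this kind needs in high dimension. We assume exact gradients, strongly convex losses with Lipschitz Hessians and condition number $\kappa\ge256$, a number of steps $2\le L\le\kappa$, a relative accuracy $\epsilon\le1/\kappa$, and a start in the region of quadratic convergence of Newton's method. For identical clients and the worst such start, the answer is
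\[
\Theta\Big(\sqrt{\tfrac{\kappa}{L}\log\tfrac1\epsilon}+\tfrac{\sqrt\kappa}{L}\log\tfrac1\epsilon\Big).
\]
We also find the tight dependence on the Hessian dissimilarity of the clients and on the initial error. The second term is the cost of an optimal Krylov method on a quadratic. The first term dominates once $L$ exceeds $\log(1/\epsilon)$, and no deterministic extrapolation rule avoids it, even with unlimited memory and access to all local iterates. The bound is attained by a modification of FedOSAA that combines one constrained Anderson step per client with server momentum.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server and $K\ge2$ clients solve
\begin{equation}
\min_{w\in\mathbb R^d} f(w)=\frac1K\sum_{k=1}^K f_k(w),
\end{equation}
where only client $k$ can evaluate $f_k$. In this paper each $f_k$ is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu$. The Hessian of $f_k$ is $M$-Lipschitz and differs from that of $f$ by at most $\delta$. The initial gap is at most $\mu D^2/2$, and the goal is to bring it below $\epsilon\mu D^2/2$ in few rounds.

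The most common local solver is gradient descent (GD). It is used by FedAvg \cite{mcmahan} and, with a drift correction, by FedSVRG \cite{konecny} and SCAFFOLD \cite{scaffold}. Second-order methods such as GIANT \cite{giant} spend the same local budget on $L$ Krylov iterations for a Newton system. This is much faster, but it needs Hessian--vector products.

Feng, Laiu and Strohmer \cite{fedosaa} proposed to get this speed from GD itself. In their method, FedOSAA, a client takes $L$ corrected GD steps and then applies one step of Anderson acceleration (AA) to the trajectory. For fixed $L$, and under a conditioning hypothesis, this update approaches a Newton--GMRES update as the gradient tends to zero \cite{aap}. In experiments FedOSAA keeps pace with GIANT. The rate proved in \cite{fedosaa} does not explain this, since its contraction constant can be positive only if $\kappa<\sqrt2$.

The proposal raises a question that goes beyond one algorithm: \emph{can extrapolation turn $L$ plain local gradient steps into $L$ Krylov steps?} On a quadratic it can, because the trajectory spans the Krylov space. On other losses, the known guarantees are weaker. For identical clients, Nesterov momentum on the server gives a rate that is accelerated in the number of rounds but not in $L$ \cite{khaled}. The classical lower bounds do not say whether this is necessary. They apply to all first-order methods, and so cannot separate local GD from an accelerated local solver.

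We answer the question for deterministic methods. Put
\begin{equation}\label{eq:un}
u=\log\frac1\epsilon,\qquad n=u+\max\Big\{0,\log\frac{\mu}{MD}\Big\},
\end{equation}
and
\begin{equation}\label{eq:rate}
\mathcal R=1+\frac{u}{\log(1+\sqrt{\mu/\delta})}+u\sqrt{\frac{\kappa}{L\min\{L,n\}}}.
\end{equation}
Here $n=\infty$ if $M=0$, and the middle term is zero if $\delta=0$. The condition $MD\le\mu$ below describes, up to a constant, the region where Newton's method converges quadratically. For $\kappa\ge256$, $2\le L\le\kappa$, $\delta\le\beta$ and $\epsilon\le1/\kappa$, we prove the following.

\begin{itemize}
\item Every deterministic method that extrapolates runs of constant-step local GD (Definition~\ref{def:model}) needs $\Omega(\mathcal R)$ rounds in high dimension. The method may see all local iterates exactly, remember all rounds, start many runs in parallel, and choose a new step size in every round.
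\item If $MD\le\mu$, a modification of FedOSAA, which we call Acc-FedOSAA, needs $O(\mathcal R)$ rounds. It uses the problem constants, sends $O(d)$ numbers per client and round, and requires no conditioning hypothesis.
\item Hence, in this setting, $L$ extrapolated gradient steps are worth $\Theta(\sqrt{L\min\{L,n\}})$ Krylov steps. For $L\approx\sqrt\kappa$ there are problem classes on which GIANT needs $O(\log\kappa)$ rounds, while every method of Definition~\ref{def:model} needs $\Omega(\kappa^{1/4})$.
\end{itemize}

\section{Acc-FedOSAA: Related Work and Algorithm}

We first define the class of methods to which the lower bound applies. We then recall what is known about AA on nonlinear problems, and state the algorithm that attains the bound.

\subsection{Extrapolated Local Gradient Descent}

\begin{definition}\label{def:model}
Fix integers $L$ and $B\ge1$ that do not depend on $d$. In round $t$, an \emph{extrapolated local GD method} does the following.
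\begin{enumerate}
\item It chooses a step size $\eta_t\in(0,2/\beta]$ and at most $B$ starting points in $\mathbb R^d$. It observes every $\nabla f_k$ at these points.
\item For each starting point $x$ and each client $k$, it chooses a correction $c$ in the span of the vectors $\nabla f_i(x')-\nabla f(x')$. Here $i$ ranges over the clients and $x'$ over all starting points chosen so far.
\item Client $k$ runs
\[
w_0=x,\qquad w_{\ell+1}=w_\ell-\eta_t\big(\nabla f_k(w_\ell)+c\big),\qquad 0\le\ell<L,
\]
and the method observes $f_k(w_\ell)$ and $\nabla f_k(w_\ell)$ for $0\le\ell\le L$.
\end{enumerate}
After the last round it outputs a point. All choices, and the output, are arbitrary deterministic functions of the observations made so far.
\end{definition}

The correction $c=0$ gives FedAvg. The correction $\nabla f(x)-\nabla f_k(x)$ gives FedSVRG, and the same difference at the previous starting point gives SCAFFOLD in the form used in \cite{fedosaa}. Whatever is computed from a finished trajectory is part of the arbitrary function. The definition therefore covers, with full-batch gradients, both versions of FedOSAA, the one-step L-BFGS method of \cite{fedosaa}, and all deterministic server optimizers in the sense of \cite{reddi,khaled}. It does not cover momentum or proximal terms inside a local run.

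\subsection{Anderson Acceleration}

Given iterates with residuals $r_j$, AA \cite{anderson} finds weights $\alpha_j$ that sum to one and minimize $\|\sum_j\alpha_jr_j\|$. It then combines the iterates with these weights. For GD on a quadratic, the weights are the coefficients of a Krylov residual polynomial.

On a nonlinear problem, the weights also multiply the linearization errors. Convergence proofs therefore assume that the weights are bounded \cite{tothkelley}, penalize them \cite{scieur}, or constrain their $\ell_1$ norm \cite{barre}. We use the last device. The coefficients of a Chebyshev polynomial grow exponentially with its degree, so the usable degree is about the logarithm of the inverse linearization error.

\subsection{Proposed Algorithm: Acc-FedOSAA}

Algorithm~\ref{alg} keeps the local GD run of FedOSAA and changes the extrapolation in three ways.

\begin{itemize}
\item The AA step uses only $2m+1$ equally spaced checkpoints, and its weights are bounded. The depth $m$ is chosen from the current error bound $D_t$.
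\item The residuals are discounted geometrically. The AA step then approximates a proximal point with parameter $\lambda$, although the local run has no proximal term.
\item The server uses the result in an accelerated proximal extragradient iteration of Monteiro--Svaiter type \cite{ms}.
\end{itemize}

For an integer $1\le m\le L/2$, put $s=\lfloor L/(2m)\rfloor$ and
\begin{equation}\label{eq:lambda}
\bar\lambda(m)=\frac{2\beta}{sm^2\cosh(m\sqrt{s/\kappa})},\qquad
\lambda(m,D_t)=3\bar\lambda(m)+6\delta+360\cdot36^mMD_t .
\end{equation}
The three terms pay for polynomial approximation, heterogeneity and nonlinearity.

\begin{algorithm}[ht]
\caption{Acc-FedOSAA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $w^0=p^0=0$, $D_0=\sqrt2D$, $\eta=1/\beta$
\FOR{$t=0,1,2,\dots$}
\STATE Choose $m$ to minimize $\lambda(m,D_t)$, and set $s=\lfloor L/(2m)\rfloor$
\STATE Set $\lambda=\min\{\lambda(m,D_t),\beta\}$, \ $\theta=\sqrt{\mu/\lambda}$, \ $\sigma=1/(1+\eta\lambda)$
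\STATE Set $x=\big((1+\theta)w^t+\theta p^t\big)/(1+2\theta)$, and gather and broadcast $g=\nabla f(x)$
\IF{$\lambda=\beta$}
\STATE $w^{t+1}=x-g/(2\beta)$
\ELSE
\FOR{each client $k$ in parallel}
\STATE From $w_0=x$, take $L$ steps $w_{\ell+1}=w_\ell-\eta r_\ell$, where $r_\ell=\nabla f_k(w_\ell)-\nabla f_k(x)+g$
\STATE Set $\tilde r_\ell=\sigma^\ell r_\ell$ and $\tilde d_\ell=-\eta\sigma\sum_{i<\ell}\tilde r_i$
\STATE Find $\alpha$ minimizing $\|\sum_{j=0}^{2m}\alpha_j\tilde r_{js}\|$ subject to $\sum_j\alpha_j=1$ and $\|\alpha\|_1\le36^m$
\STATE Send $d^{(k)}=\sum_{j=0}^{2m}\alpha_j\tilde d_{js}$ to the server
\ENDFOR
\STATE $w^{t+1}=x+\frac1K\sum_kd^{(k)}$
\ENDIF
\STATE $p^{t+1}=\big(p^t+\theta w^{t+1}-\theta\nabla f(w^{t+1})/\mu\big)/(1+\theta)$, \ $D_{t+1}=D_t/\sqrt{1+\theta}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

One iteration takes two rounds of Definition~\ref{def:model} with $B=1$. The second round serves only to read $\nabla f(w^{t+1})$. The server needs only averages of the vectors that the clients send.

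\section{Theoretical Analysis}

Write $w^*$ for the minimizer of $f$ and $f^*=f(w^*)$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

\begin{assumption}\label{as:class}
Each $f_k$ is twice continuously differentiable. For all $w,w'\in\mathbb R^d$,
\begin{gather*}
\mu I\preceq\nabla^2f_k(w)\preceq\beta I,\qquad
\|\nabla^2f_k(w)-\nabla^2f(w)\|\le\delta,\\
\|\nabla^2f_k(w)-\nabla^2f_k(w')\|\le M\|w-w'\|,
\end{gather*}
where $0\le\delta\le\beta$. Moreover, $f(0)-f^*\le\mu D^2/2$.
\end{assumption}

A point $w$ is an \emph{$\epsilon$-solution} if $f(w)-f^*\le\epsilon\mu D^2/2$. Let $R^*$ be the least $R$ such that, in every dimension $d$, some extrapolated local GD method finds an $\epsilon$-solution in $R$ rounds for all problems satisfying Assumption~\ref{as:class}.

\subsection{Round Complexity}

The first result says that the averaged AA step is an approximate proximal step for the global loss.

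\begin{lemma}\label{lem:aa}
Let Assumption~\ref{as:class} hold and let $2\le L\le\kappa$. If $\|x-w^*\|\le D_t$ in iteration $t$ of Algorithm~\ref{alg}, then
\[
\|\nabla f(w^{t+1})+\lambda(w^{t+1}-x)\|\le\lambda\|w^{t+1}-x\|.
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:class} hold, and let $2\le L\le\kappa$, $MD\le\mu$ and $0<\epsilon\le1/2$. Then Algorithm~\ref{alg} finds an $\epsilon$-solution in $O(\mathcal R)$ rounds.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge2$, $\kappa\ge256$, $1\le L\le\kappa$ and $0<\epsilon\le1/\kappa$. For all $B\ge1$, $M\ge0$, $D>0$ and $\delta\in[0,\beta]$, we have $R^*=\Omega(\mathcal R)$. The last term of \eqref{eq:rate} is necessary even when all clients hold the same $C^\infty$ loss.
\end{theorem}

\begin{corollary}[Tight complexity]\label{cor}
If $K\ge2$, $\kappa\ge256$, $2\le L\le\kappa$, $MD\le\mu$ and $0<\epsilon\le1/\kappa$, then $R^*=\Theta(\mathcal R)$ for every $B\ge1$.
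\end{corollary}

Lemma~\ref{lem:aa} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The corollary combines the two theorems.

\subsection{The Factor $\min\{L,n\}$}

An optimal Krylov method needs about $u\sqrt\kappa$ matrix--vector products. By \eqref{eq:rate}, one round does the work of $\sqrt{L\min\{L,n\}}$ of them.

\paragraph{Short runs.} If $L=O(n)$, extrapolation recovers the full value of the local gradients. The default $L=10$ in the experiments of \cite{fedosaa} is in this regime at ordinary accuracies.

\paragraph{Long runs.} Let $\delta=0$, $MD=\mu$ and $e^{-L}\le\epsilon\le1/\kappa$. Then $R^*=\Theta(\sqrt{\kappa u/L})$. In this range the number of correct digits grows like the \emph{square} of the number of rounds, because each new digit allows a deeper AA step. The dependence on $L$, however, is only $L^{-1/2}$.

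\paragraph{Comparison with GIANT.} Take identical clients, $MD=\mu/10$, $L=\lceil\sqrt\kappa\rceil$ and $\epsilon=1/\kappa$. Then $L$ conjugate gradient steps solve a Newton system with relative energy-norm error at most $2e^{-2}$. Within distance $D$ of $w^*$, the Hessian stays within ten percent of $\nabla^2f(w^*)$. The usual inexact Newton estimate therefore shows that GIANT needs $O(\log\kappa)$ rounds. Corollary~\ref{cor} gives $R^*=\Theta(\kappa^{1/4}\sqrt{\log\kappa})$.

\paragraph{Why the lower bound holds.} On the classical tridiagonal quadratic, GD is a diffusion. A run of $L$ steps touches $L$ new coordinates, but only about $\sqrt{Ln}$ of them receive more than an $e^{-n}$ fraction of the signal. Extrapolation recovers Krylov speed by amplifying the rest, so a hard instance must remove this tail exactly. Rounding small coordinates to zero would remove it, but would change the Hessian too quickly.

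We instead add coordinates that act as a tape. A very weak coupling makes GD write its own history on the tape, at addresses given by its distance to a partial minimizer. A second weak coupling reads the tape, recomputes the tail, and cancels it. The cancellation is exact from every starting point in the subspace already discovered. This is why memory, parallel runs and finite differences between runs do not help.

\section{Conclusion}

Near a strongly convex minimum, and in the parameter range of Corollary~\ref{cor}, we have determined what deterministic extrapolation can extract from constant-step local GD. One constrained AA step with server momentum is optimal. It reaches Krylov efficiency when $L=O(n)$, and for $L\gg n$ no such extrapolation does. We leave open the lower bound for randomized methods, the tight complexity when $MD>\mu$, and an optimal method that does not use the problem constants. Our upper bound concerns Algorithm~\ref{alg}, and we make no claim that unmodified FedOSAA attains it.

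\begin{thebibliography}{99}
\small
\bibitem{aa22} A.~Aggarwal and J.~Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.
\bibitem{anderson} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12:547--560, 1965.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{barre} M.~Barr\'e, A.~Taylor, and A.~d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{aap} X.~Feng, M.~P. Laiu, and T.~Strohmer. Convergence analysis of the alternating Anderson--Picard method for nonlinear fixed-point problems. arXiv:2407.10472, 2024.
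\bibitem{fedosaa} X.~Feng, M.~P. Laiu, and T.~Strohmer. FedOSAA: Improving federated learning with one-step Anderson acceleration. arXiv:2503.10961, 2025.
\bibitem{sdane} X.~Jiang, A.~Rodomanov, and S.~U. Stich. Stabilized proximal-point methods for federated optimization. \emph{NeurIPS}, 2024.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{khaled} A.~Khaled, S.~Kale, A.~Douillard, C.~Jin, R.~Fergus, and M.~Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
\bibitem{konecny} J.~Kone\v{c}n\'y, H.~B. McMahan, D.~Ramage, and P.~Richt\'arik. Federated optimization: Distributed machine learning for on-device intelligence. arXiv:1610.02527, 2016.
\bibitem{kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. \emph{NeurIPS}, 2022.
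\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{ms} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23:1092--1125, 2013.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{nr} D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14:451--455, 1976.
\bibitem{reddi} S.~Reddi et al. Adaptive federated optimization. \emph{ICLR}, 2021.
\bibitem{ssk} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
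\bibitem{scieur} D.~Scieur, A.~d'Aspremont, and F.~Bach. Regularized nonlinear acceleration. arXiv:1606.04133, 2016.
\bibitem{tothkelley} A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration. \emph{SIAM J. Numer. Anal.}, 53:805--819, 2015.
\bibitem{tovmasyan} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
\bibitem{giant} S.~Wang, F.~Roosta, P.~Xu, and M.~W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. \emph{NeurIPS}, 2018.
\bibitem{woodworth} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:aa} and Theorem~\ref{thm:upper}}\label{app:upper}

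We first construct a feasible point for the constrained least-squares problem. For a polynomial $\phi$, let $\|\phi\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:poly}
Let $L\le\kappa$ and $0<\lambda\le\beta$, and let $m,s,\eta,\sigma$ be as in Algorithm~\ref{alg}. There is a polynomial $\phi$ of degree $2m$ with $\phi(1)=1$, $\|\phi\|_1\le36^m$, and
\[
(h+\lambda)\,\big|\phi\big(\sigma^s(1-\eta h)^s\big)\big|\le\bar\lambda(m)\qquad\text{for all }h\in[\mu,\beta].
\]
\end{lemma}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial of the first kind. Put $\bar y=e^{-s/\kappa}$ and
\[
\phi(y)=y\cdot\frac{1-T_m(2y-1)}{2m^2(1-y)}\cdot\frac{T_m(2y/\bar y-1)}{T_m(2/\bar y-1)} .
\]
Since $T_m(1)=1$ and $T_m'(1)=m^2$, this is a polynomial of degree $2m$ with $\phi(1)=1$.

All roots of $\phi$ lie in $[0,1]$. Its coefficients therefore alternate in sign, and $\|\phi\|_1=|\phi(-1)|$. Let $y_i$ be the roots of $T_m(2y-1)$. At $y=-1$, the last factor has modulus
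\[
\prod_i\frac{1+\bar yy_i}{1-\bar yy_i}\le\prod_i\frac{1+y_i}{1-y_i}=T_m(3)\le6^m .
\]
The middle factor has modulus at most $(1+T_m(3))/4\le6^m$.

Now put $c=\eta\sigma(h+\lambda)\in[0,1]$ and $y=\sigma^s(1-\eta h)^s=(1-c)^s\in[0,\bar y]$. We have $1-y=c\sum_{i<s}(1-c)^i\ge scy$ and $\sigma\ge1/2$. Hence $(h+\lambda)y\le2\beta(1-y)/s$, and
\[
(h+\lambda)|\phi(y)|\le\frac{2\beta}{sm^2\,T_m(2/\bar y-1)} .
\]
Finally, $2/\bar y-1\ge1+2s/\kappa\ge\cosh\sqrt{s/\kappa}$ because $s\le\kappa$. So $T_m(2/\bar y-1)\ge\cosh(m\sqrt{s/\kappa})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aa}]
Let $d=w^{t+1}-x$. If $\lambda=\beta$, then $\nabla f(x+d)+\beta d=(\hat H-\beta I)d$, where $\hat H$ is an average of Hessians, and the claim follows. So assume $\lambda=\lambda(m,D_t)<\beta$.

Let $x^+=x+d^+$ minimize $f+\frac\lambda2\|\cdot-x\|^2$, and put $\varrho=\|d^+\|$. Then $\nabla f(x^+)=-\lambda d^+$ and $\varrho\le\|x-w^*\|\le D_t$. Fix a client $k$, and let $\psi=f_k+\langle g-\nabla f_k(x),\cdot\rangle$, so that $r_\ell=\nabla\psi(w_\ell)$. Write
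\[
H=\nabla^2f_k(x),\qquad A=I-\eta H,\qquad d_\ell=w_\ell-x,\qquad e_\ell=r_\ell-g-Hd_\ell .
\]
Hessian similarity gives $\|\nabla\psi(x^+)-\nabla f(x^+)\|\le\delta\varrho$. Therefore
\begin{equation}\label{eq:prox}
\|\nabla\psi(x^+)\|\le2\lambda\varrho,\qquad \|g+(H+\lambda I)d^+\|\le\delta\varrho+M\varrho^2/2 .
\end{equation}

\emph{Step 1: size of the trajectory.}
The GD map is nonexpansive, so $\|w_{\ell+1}-x^+\|\le\|w_\ell-x^+\|+2\eta\lambda\varrho$. Thus
\[
\|d_\ell\|\le b_\ell:=2(1+\eta\lambda\ell)\varrho,\qquad \|e_\ell\|\le Mb_\ell^2/2 .
\]
We use three standard facts about GD with step $1/\beta$ on a convex $\beta$-smooth function. The norms $\|r_i\|$ do not increase. Step $i$ decreases $\psi$ by at least $\eta\|r_i\|^2/2$. And $\psi(w_j)-\psi(v)\le\|x-v\|^2/(2\eta j)$ for every $v$ and $j\ge1$. For $i\ge2$, take $v=w_i$ and $j=\lfloor i/2\rfloor$ to obtain $\eta^2j(i-j)\|r_i\|^2\le\|d_i\|^2$. Hence $\eta\|r_i\|\le3\|d_i\|/i$, and this also holds for $i=1$.

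For $0\le i<\ell$, it follows that $\|d_\ell-d_i\|\le6b_\ell(\ell-i)/\ell$. Indeed, if $i\le\ell/2$ the left side is at most $2b_\ell$, and otherwise it is at most $(\ell-i)\eta\|r_i\|$. Consequently,
\begin{equation}\label{eq:ediff}
\|e_\ell-e_i\|\le Mb_\ell\|d_\ell-d_i\|\le6Mb_\ell^2(\ell-i)/\ell .
\end{equation}

\emph{Step 2: linearization errors.}
We have $r_{\ell+1}=Ar_\ell+e_{\ell+1}-e_\ell$ and $e_0=0$. Summation by parts gives
\[
r_\ell-A^\ell g=A^\ell e_\ell+\sum_{i<\ell}\eta HA^{\ell-1-i}(e_\ell-e_i).
\]
Since $\|\eta HA^{j-1}\|\le1/j$, inequality \eqref{eq:ediff} bounds the right side by $6.5Mb_\ell^2$. Bernoulli's inequality and $\eta\lambda\le1$ give $\sigma^\ell(1+\eta\lambda\ell)^2\le4$. So
\begin{equation}\label{eq:lin1}
\|\tilde r_\ell-(\sigma A)^\ell g\|\le104M\varrho^2 .
\end{equation}

Next, put $c_i=(1-\sigma)\sigma^i$ for $i<\ell$ and $c_\ell=\sigma^\ell$. These weights sum to one. Using $1-\sigma=\eta\lambda\sigma$, we find $\sum_ic_id_i=\tilde d_\ell$ and $\sum_ic_ir_i=\tilde r_\ell-\lambda\tilde d_\ell$. Hence $\tilde r_\ell-g-(H+\lambda I)\tilde d_\ell=\sum_ic_ie_i$. Since $b_i$ increases with $i$,
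\begin{equation}\label{eq:lin2}
\|\tilde r_\ell-g-(H+\lambda I)\tilde d_\ell\|
\le\frac M2\sum_{i=0}^\infty(1-\sigma)\sigma^ib_i^2=2(5+\eta\lambda)M\varrho^2\le12M\varrho^2 .
\end{equation}

\emph{Step 3: the AA step.}
Take $\phi$ from Lemma~\ref{lem:poly} and let $Z=\phi((\sigma A)^s)$. Then $\|Z(H+\lambda I)\|\le\bar\lambda(m)$ and $\|Z\|\le\bar\lambda(m)/\lambda\le1$. By \eqref{eq:prox},
\[
\|Zg\|\le(\bar\lambda(m)+\delta)\varrho+M\varrho^2/2 .
\]
The coefficients of $\phi$ are feasible for the least-squares problem. So \eqref{eq:lin1} gives
\[
\Big\|\sum_j\alpha_j\tilde r_{js}\Big\|\le\|Zg\|+104\cdot36^mM\varrho^2 .
\]
Combining this with \eqref{eq:lin2}, \eqref{eq:prox} and \eqref{eq:lambda}, we obtain
\[
\|(H+\lambda I)(d^{(k)}-d^+)\|\le\big(\bar\lambda(m)+2\delta+117\cdot36^mM\varrho\big)\varrho\le\lambda\varrho/3 .
\]

\emph{Step 4: averaging.}
The last bound implies
\[
\|d^{(k)}-d^+\|\le\varrho/3,\qquad \|(\nabla^2f(x)+\lambda I)(d^{(k)}-d^+)\|\le(\lambda+\delta)\varrho/3 .
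\]
Both inequalities pass to the average $d$. Since
\[
\nabla f(x+d)+\lambda d=\nabla f(x+d)-\nabla f(x+d^+)+\lambda(d-d^+),
\]
we conclude that
\[
\|\nabla f(x+d)+\lambda d\|\le\big(\lambda+\delta+\tfrac43M\varrho\big)\frac\varrho3\le\frac23\lambda\varrho\le\lambda\|d\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: a potential.}
This step is the usual argument for accelerated proximal extragradient methods. Let
\[
\Phi_t=f(w^t)-f^*+\frac\mu2\|p^t-w^*\|^2 .
\]
We show by induction that $\Phi_t\le\mu D_t^2/2$. This holds for $t=0$ by strong convexity. If it holds for $t$, then $w^t$, $p^t$ and hence $x$ lie within $D_t$ of $w^*$. Write $w^+=w^{t+1}$ and $G=\nabla f(w^+)$. Squaring the inequality of Lemma~\ref{lem:aa} gives $\langle G,x-w^+\rangle\ge\|G\|^2/(2\lambda)$.

The point $p^{t+1}$ minimizes
\[
\Psi(v)=\theta\Big(f(w^+)+\langle G,v-w^+\rangle+\frac\mu2\|v-w^+\|^2\Big)+\frac\mu2\|v-p^t\|^2 .
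\]
Evaluating $\Psi$ at $w^*$ gives
\begin{equation}\label{eq:psi}
\min\Psi+\frac{(1+\theta)\mu}2\|p^{t+1}-w^*\|^2\le\theta f^*+\frac\mu2\|p^t-w^*\|^2 .
\end{equation}
Completing the square and using $\theta^2=\mu/\lambda$ gives
\[
\min\Psi\ge\theta f(w^+)+\frac{\theta}{1+\theta}\langle G,p^t-w^+\rangle-\frac{\|G\|^2}{2\lambda(1+\theta)} .
\]
Add the inequality $f(w^t)\ge f(w^+)+\langle G,w^t-w^+\rangle$. By the definition of $x$,
\[
f(w^t)+\min\Psi\ge(1+\theta)f(w^+)+\frac{(1+2\theta)\langle G,x-w^+\rangle-\|G\|^2/(2\lambda)}{1+\theta}\ge(1+\theta)f(w^+).
\]
With \eqref{eq:psi}, this yields $(1+\theta)\Phi_{t+1}\le\Phi_t$ and completes the induction.

\emph{Step 2: progress per iteration.}
Suppose $M>0$. Put $n_t=n-u+\log(D_0/D_t)\ge0$, so that $MD_t=\sqrt2\mu e^{-n_t}$. Once $n_t\ge n$, the point $w^t$ is an $\epsilon$-solution. Let $\Gamma(\lambda)=\log(1+\sqrt{\mu/\lambda})$, so that $n_{t+1}-n_t=\Gamma(\lambda)/2$. The function $\Gamma$ is decreasing, and $\Gamma(C\lambda)\ge\Gamma(\lambda)/\sqrt C$ for $C\ge1$.

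We bound $\lambda$ by testing \eqref{eq:lambda} at $m=\min\{\lfloor L/2\rfloor,1+\lfloor n_t/8\rfloor\}$. With $\chi=m\sqrt{s/\kappa}$, we have
\[
m\ge\frac{\min\{L,1+n_t\}}9,\qquad 36^m\le36e^{n_t/2},\qquad \chi^2\ge\frac{mL}{4\kappa}.
\]
Hence $\lambda=O(\max\{\delta,\ \mu\chi^{-2}e^{-\chi},\ \mu e^{-n_t/2}\})$. Moreover,
\[
\Gamma(\mu\chi^{-2}e^{-\chi})=\log(1+\chi e^{\chi/2})\ge\frac\chi2,\qquad
\Gamma(\mu e^{-n_t/2})\ge\frac{1+n_t}8\ge\frac18\sqrt{\frac{L(1+n_t)}\kappa}.
\]
So, for an absolute constant $c\in(0,1]$,
\begin{equation}\label{eq:progress}
n_{t+1}-n_t\ge c\min\Big\{\Gamma(\delta),\ \frac L{\sqrt\kappa},\ \sqrt{\frac{L(1+n_t)}\kappa}\Big\}.
\end{equation}

\emph{Step 3: counting.}
Consider the iterations with $n_{t+1}<n$. One of the first two terms attains the minimum in \eqref{eq:progress} in at most $O(u/\Gamma(\delta)+u\sqrt\kappa/L)$ of them. In each of the others, $\sqrt{1+n_t}$ increases by at least $\frac c3\sqrt{L/\kappa}$. Its total increase is at most $\sqrt{1+n}-\sqrt{1+n-u}\le u/\sqrt n$, so there are $O(u\sqrt{\kappa/(Ln)})$ such iterations. Adding the final iteration gives $O(\mathcal R)$.

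If $M=0$, test $m=\lfloor L/2\rfloor$. The increments of $\log(D_0/D_t)$ then satisfy \eqref{eq:progress} without the third term, and the same count applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The symbols $m$, $A$, $H$ and $G$ take new meanings in this appendix, and $e_i$ denotes a coordinate vector. Decreasing $M$ shrinks the class of problems, so we may assume $MD\le\mu$. By rescaling, we may take $\mu=1/2$ and $D=\sqrt2$. The initial gap may then be as large as $1/2$, and an $\epsilon$-solution has gap at most $\epsilon/2$. Also,
\begin{equation}\label{eq:sizes}
\beta=\kappa/2\ge128,\qquad n\ge u>16/3,\qquad L\le\kappa\le1/\epsilon\le e^n,\qquad M\ge e^{-n}.
\end{equation}

\subsection{Preliminaries}

The next two lemmas are versions of classical constructions \cite{ny,nesterov,carmon}.

Let $0<a\le\beta/8$, and let $q\in(0,1)$ solve $a(1-q)^2=q$. Then
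\begin{equation}\label{eq:q}
\log\frac1q=2\operatorname{arsinh}\frac1{2\sqrt a}\le\min\Big\{\frac1{\sqrt a},\ 2\log\Big(1+\frac1{\sqrt a}\Big)\Big\}.
\end{equation}
Let $w$ consist of \emph{chain coordinates} $v_1,\dots,v_J$ and possibly further coordinates. With the constant $v_0=(2aq)^{-1/2}$, define
\[
Q(w)=\frac12\|w\|^2+\frac a2\sum_{i=0}^{J-1}(v_i-v_{i+1})^2+\frac a2(1-q)v_J^2 .
\]
Its Hessian $H$ satisfies $I\preceq H\preceq(1+4a)I$. Let $Q^*$ be its minimum.

\begin{lemma}\label{lem:chain}
Suppose $(J-1)\log(1/q)\le u/8$.
\begin{enumerate}
\item[(a)] $Q(0)-Q^*=1/4$, and $Q(w)-Q^*\ge\epsilon$ whenever $v_J=0$.
\item[(b)] Let $w^\circ$ minimize $Q$ on a coordinate subspace whose chain coordinates are $v_1,\dots,v_j$. Then $\|w^\circ\|\le1$, and $w^\circ$ vanishes outside the chain. If $1\le j<J$, then $v_j^\circ\ge\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $\sqrt a(1-q)=\sqrt q\ge q$ we get $1-q\ge1/(1+\sqrt a)\ge\kappa^{-1/2}\ge\epsilon^{1/2}$. By hypothesis, $q^{J-1}\ge\epsilon^{1/8}$.

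Substitution shows that the minimizer of $Q$ has $v_i=v_0q^i$. Hence $Q(0)-Q^*=av_0^2q/2=1/4$. If $v_J=0$, then
\[
Q(w)-Q^*\ge\tfrac12\big(1+a(1-q)\big)v_0^2q^{2J}=\tfrac14(1-q)q^{2J-2}\ge\tfrac14\epsilon^{3/4}\ge\epsilon .
\]

For (b), the coordinates outside the chain are decoupled, and $\|w^\circ\|^2/2\le Q(0)-Q(w^\circ)\le1/4$. For $j<J$, the solution is
\[
v_i^\circ=v_0\,\frac{q^i-q^{2j+2-i}}{1-q^{2j+2}} .
\]
Since $v_0q=(1-q)/\sqrt2$, we get $v_j^\circ\ge(1-q)^2q^{j-1}/\sqrt2\ge\epsilon^{9/8}/\sqrt2\ge\epsilon^2$.
\end{proof}

\begin{lemma}\label{lem:rotate}
Let $\{0\}=V_0\subset\dots\subset V_R$ be coordinate subspaces of $\mathbb R^{d_0}$. Suppose that for each sequence $\eta_1,\dots,\eta_R\in(0,2/\beta]$ we are given losses $F_1,\dots,F_K$ satisfying Assumption~\ref{as:class}, with mean $F$, such that the following hold.
\begin{enumerate}
\item[(i)] Consider any run of $L$ steps of size $\eta_t$ from a point of $V_{t-1}$, with a correction in the span of $\{\nabla F_i(x')-\nabla F(x'):x'\in V_{t-1},\ i\le K\}$. All its iterates and gradients lie in $V_t$.
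\item[(ii)] The values and gradients of the $F_k$ on $V_t$ do not depend on $\eta_{t+1},\dots,\eta_R$.
\item[(iii)] $V_R$ contains no $\epsilon$-solution.
\end{enumerate}
Then $R^*>R$.
\end{lemma}

\begin{proof}
Fix a method in dimension $d=d_0+BR+1$. For a $d\times d_0$ matrix $\Pi$ with orthonormal columns, the losses
\[
f_k(w)=F_k(\Pi^Tw)+\tfrac12\|(I-\Pi\Pi^T)w\|^2
\]
satisfy Assumption~\ref{as:class}. We choose $\Pi$ while the method runs. After the starting points of round $t$ are announced, choose the columns that belong to $V_t$ but not to $V_{t-1}$. Take them orthogonal to all earlier columns and to all starting points so far. At the end, choose the remaining columns in the same way, and orthogonal to the output as well. The dimension $d$ is large enough for this.

A starting point of round $t$ then has the form $\Pi\tilde x+x^\perp$, where $\tilde x\in V_{t-1}$ and $\Pi^Tx^\perp=0$. Every admissible correction is $\Pi$ times a correction allowed in (i). So the run is $\Pi\tilde w_\ell+(1-\eta_t)^\ell x^\perp$, where $\tilde w_\ell$ is a run for $F_k$ from $\tilde x$.

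By (i) and (ii), all observations in round $t$ are determined by the columns and step sizes already chosen. The construction is therefore consistent with the final losses. The output $\hat w$ satisfies $\Pi^T\hat w\in V_R$, so it fails by (iii).
\end{proof}

\subsection{The Two Quadratic Bounds}

First take $F_k=Q$ with $a=\beta/8$ and $J=R(L+1)+1$. Each gradient reaches one new chain coordinate. We may thus let $V_t$ be spanned by the first $t(L+1)$ coordinates. By \eqref{eq:q}, Lemmas~\ref{lem:chain} and~\ref{lem:rotate} apply whenever $R(L+1)\le u\sqrt a/8$, including $R=0$. This gives
\begin{equation}\label{eq:classical}
R^*=\Omega(1+u\sqrt\kappa/L).
\end{equation}

For $\delta>0$, we split the chain as in \cite{arjevani}. Take $a=\delta/8$ and $J=2R+1$. Write $Q=\frac12\|w\|^2+Q_{\rm even}+Q_{\rm odd}$ according to the parity of $i$, giving the last term the index $J$. Let $\lfloor K/2\rfloor$ clients hold $\frac12\|w\|^2+\frac K{\lfloor K/2\rfloor}Q_{\rm even}$, and let the others hold $\frac12\|w\|^2+\frac K{\lceil K/2\rceil}Q_{\rm odd}$. All Hessians lie between $I$ and $(1+6a)I$, so Assumption~\ref{as:class} holds.

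If the starting points use the first $j$ coordinates, the corrections use the first $j+1$. Each client couples only disjoint pairs of adjacent coordinates, so its iterates and gradients use the first $j+2$. We may thus let $V_t$ be spanned by the first $2t$ coordinates. By \eqref{eq:q}, $\log(1/q)\le8\log(1+\sqrt{\mu/\delta})$, and the two lemmas give
\[
R^*=\Omega\big(u/\log(1+\sqrt{\mu/\delta})\big).
\]

In view of \eqref{eq:classical}, it remains to prove that $R^*=\Omega(u\sqrt{\kappa/(Ln)})$ when $L>n$.

\subsection{The Hard Function}

Assume $L>n$. Let $P\ge11$ be an absolute constant, to be fixed in Lemma~\ref{lem:small}. Put
\[
a=\frac{\beta n}{32L},\qquad m=\lceil(8P+3)n\rceil+1,\qquad E=e^{4n},\qquad N=\lceil40L\beta\rceil+10 .
\]
Let $R=\lfloor u\sqrt a/(16m)\rfloor$ and $J=2mR+1$. Then $R\le E$, and Lemma~\ref{lem:chain} applies by \eqref{eq:q}. We will show that $R^*>R$. Since $u\sqrt a/m=\Theta(u\sqrt{\kappa/(Ln)})$, this proves the theorem.

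Besides the chain, $w$ has $R$ \emph{tapes} $z^1,\dots,z^R\in\mathbb R^N$. Let $V_t$ be spanned by the first $2mt$ chain coordinates and the first $t$ tapes. All clients will hold
\[
F=Q+h,\qquad h=\sum_{t=1}^Rh_t,
\]
where $h_t$ depends on $\eta_t$ but on no other step size. All admissible corrections are then zero. We now fix $t$, write $\eta=\eta_t$, and define $h_t$.

\paragraph{Coordinates.}
Let $U$ be spanned by the first $2mt-m$ chain coordinates and the first $t-1$ tapes. Thus $V_{t-1}\subset U\subset V_t$. Write
\[
\xi=v_{2mt-m},\qquad y=(v_{2mt-m+1},\dots,v_{2mt}),\qquad \zeta=v_{2mt+1},\qquad z=z^t .
\]
The last chain coordinate $\xi$ of $U$ drives the block $y$. The block in turn drives $\zeta$, which we want to keep at zero.

Let $P_U$ be the orthogonal projection onto $U$. Let $w^\circ$ minimize $Q$ on $U$, and put $\bar w=P_Uw-w^\circ$. Let $H_U$ and $H_y$ be the diagonal blocks of $H$ for $U$ and $y$, and set
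\[
A=I-\eta H_U,\qquad G=I-\eta H_y,\qquad k_j=(G^{j-1})_{m,1}\quad(1\le j\le L).
\]

\paragraph{Scales.}
Put $\nu=\eta\beta/2\in(0,1]$, $\Lambda=E/\nu$ and $\gamma=\Lambda^{-P}$. By \eqref{eq:sizes},
\[
\|H\|\le\beta/4,\qquad \eta\|H\|\le1/2,\qquad \eta L\|H\|\le\nu(4+n/4)\le\nu n .
\]
For $0\le j\le L$, it follows that
\begin{equation}\label{eq:inverse}
\|A^{-j}\|\le e^{2n},\qquad (1-\eta)^{-j}\le e^{2n},
\end{equation}
and
\begin{equation}\label{eq:tail}
\sum_{i\ge m-1}\binom ji(\eta\|H\|)^i\le\sum_{i\ge m-1}\frac{(\nu n)^i}{i!}\le\Big(\frac\nu e\Big)^{m-1}e^{en}\le\gamma^2 .
\end{equation}
As $H_y$ is tridiagonal, $(H_y^i)_{m,1}=0$ for $i<m-1$. So $|k_j|\le\gamma^2$.

\paragraph{The clock and the addresses.}
On $U$, define
\[
\rho(\bar w)=\big(E^{-2}+\|\bar w\|^2\big)^{1/2},\qquad \tau(\bar w)=\frac{40}\eta\log\rho(\bar w).
\]
Fix a smooth function $b\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Fix a smooth function $\omega$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. Define $X,W:\mathbb R\to\mathbb R^N$ by
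\[
X_i(r)=\sum_{l\in\mathbb Z}b(r-i-lN),\qquad W_i(r)=\sum_{l\in\mathbb Z}\omega(r-i-lN).
\]
At most seven components are nonzero near any $r$. So $X$, $W$ and their first three derivatives are bounded by an absolute constant. By construction,
\begin{equation}\label{eq:address}
\langle W(r'),X(r)\rangle=
\begin{cases}1,&|r-r'|\le1,\\ 0,&4\le|r-r'|\le N-4.\end{cases}
\end{equation}

\paragraph{The perturbation.}
Set
\begin{equation}\label{eq:h}
h_t(w)=\omega\Big(\frac{\|z\|^2+\zeta^2}{\rho(\bar w)^2}\Big)
\Bigg[-\gamma\,\xi\,\big\langle X(\tau(\bar w)),z\big\rangle
+\frac{a^2}\gamma\,\zeta\sum_{j=1}^L\frac{k_j}{(1-\eta)^{j-1}}\big\langle W(\tau(A^{-j}\bar w)),z\big\rangle\Bigg].
\end{equation}
The first term writes $\xi$ on the tape at the current address. The second reads the addresses of the previous $L$ steps. The function $h_t$ is $C^\infty$, and it has two structural properties.
\begin{enumerate}
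\item[(S1)] It depends only on $P_Uw$, $z$ and $\zeta$.
\item[(S2)] It vanishes together with its gradient on $V_{t-1}$, because each term contains two factors that vanish there.
\end{enumerate}

\subsection{The Perturbation Is Small}

\begin{lemma}\label{lem:small}
If the absolute constant $P$ is large enough, then for all step sizes and all $w$,
\[
\|\nabla^ph(w)\|\le E^{-4}(1+\|w\|)^{2-p}\quad(p=0,1,2),\qquad \|\nabla^3h(w)\|\le E^{-4}.
\]
\end{lemma}

\begin{proof}
Below, $C$ denotes absolute constants that do not depend on $P$. Fix $t$ and write $\rho=\rho(\bar w)$. It suffices to work on the set $\|z\|^2+\zeta^2<4\rho^2$, which contains the support of $h_t$. Say that a function $\varphi$ has \emph{type} $(r,S)$ if, on this set,
\[
\|\nabla^p\varphi\|\le CS\Lambda^p\rho^{r-p}\qquad(0\le p\le3).
\]
By the Leibniz rule, a product of functions of types $(r,S)$ and $(r',S')$ has type $(r+r',SS')$.

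The functions $z$ and $\zeta$ have type $(1,1)$. Since $|\xi|\le\rho+1\le2\Lambda\rho$, the function $\xi$ has type $(1,\Lambda)$. The function $\rho^{-2}$ has type $(-2,1)$, so the cutoff factor in \eqref{eq:h} has type $(0,1)$ by the chain rule.

For $1\le p\le3$, we have $\|\nabla^p\log\rho\|\le C\rho^{-p}$. Also $\rho(A^{-j}\bar w)\ge\rho$ and $1/\eta\le e^n/\nu$. With \eqref{eq:inverse}, this gives
\[
\big\|\nabla^p[\tau(A^{-j}\bar w)]\big\|\le C\eta^{-1}e^{2pn}\rho^{-p}\le C\Lambda^p\rho^{-p}\qquad(0\le j\le L).
\]
So $X(\tau(\bar w))$ and $W(\tau(A^{-j}\bar w))$ have type $(0,1)$. Finally,
\[
\frac{a^2}\gamma\sum_{j=1}^L\frac{|k_j|}{(1-\eta)^{j-1}}\le\gamma e^{5n}\le\gamma\Lambda^2 .
\]

Hence $h_t$ has type $(2,\gamma\Lambda^2)$, and
\[
\|\nabla^ph_t\|\le C\Lambda^{5-P}\rho^{2-p}\le CE^{5-P}\rho^{2-p}.
\]
Now use $E^{-1}\le\rho\le2(1+\|w\|)$ and sum over the $R\le E$ values of $t$. This proves the stated bounds with $C_0E^{7-P}$ in place of $E^{-4}$, where $C_0\ge1$ is absolute and independent of $P$. Take $P\ge11+\log_2C_0$.
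\end{proof}

By the lemma and \eqref{eq:sizes}, the Hessian of $F$ lies between $I/2$ and $\beta I$ and is $M$-Lipschitz. Let $w_Q$ minimize $Q$. The tapes vanish at $0$ and at $w_Q$, so $h(0)=h(w_Q)=0$. Since $\|w_Q\|\le1$,
\[
|h(w)|\le E^{-4}(2+\|w-w_Q\|)^2\le E^{-4}\big(8+4(Q(w)-Q^*)\big).
\]
It follows that $Q^*-8E^{-4}\le\min F\le Q^*$. Thus $F(0)-\min F\le1/2$, and Assumption~\ref{as:class} holds. On $V_R$ we have $v_J=0$, so Lemma~\ref{lem:chain} gives
\[
F(w)-\min F\ge(1-4E^{-4})\epsilon-8E^{-4}>\epsilon/2 .
\]
This is condition (iii) of Lemma~\ref{lem:rotate}. Condition (ii) follows from (S2). The next lemma gives condition (i), and so completes the proof of Theorem~\ref{thm:lower}.

\subsection{Exact Confinement of a Run}

\begin{lemma}\label{lem:confine}
Let $w_0=x\in V_{t-1}$ and $w_{\ell+1}=w_\ell-\eta_t\nabla F(w_\ell)$. Then $w_\ell\in V_t$ and $\nabla F(w_\ell)\in V_t$ for $0\le\ell\le L$.
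\end{lemma}

\begin{proof}
The $\xi$-coordinate of $x$ is zero. So $\bar x=x-w^\circ$ satisfies $\|\bar x\|\ge\epsilon^2\ge e^{-2n}$ by Lemma~\ref{lem:chain}(b). By \eqref{eq:inverse},
\begin{equation}\label{eq:far}
\|A^i\bar x\|\ge e^{-2n}\|\bar x\|\ge E^{-1}\qquad(|i|\le L).
\end{equation}

\emph{Step 1: the run is close to a linear run in $U$.}
The points $\hat w_\ell=w^\circ+A^\ell\bar x$ satisfy $\hat w_{\ell+1}=\hat w_\ell-\eta P_U\nabla Q(\hat w_\ell)$. We have
\[
\hat w_\ell-x=\sum_{i\ge1}\binom\ell i(-\eta H_U)^i\bar x .
\]
The vector $H_U\bar x=P_U\nabla Q(x)$ has no chain coordinate beyond index $2m(t-1)+1$. Hence only terms with $i\ge m$ contribute to the $\xi$-coordinate $\hat\xi_\ell$ of $\hat w_\ell$. By \eqref{eq:tail}, $|\hat\xi_\ell|\le\gamma^2\|\bar x\|$.

The part of $\nabla Q(\hat w_\ell)$ outside $U$ has norm $a|\hat\xi_\ell|$. Together with Lemma~\ref{lem:small}, this gives
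\[
\|\nabla F(\hat w_\ell)-P_U\nabla Q(\hat w_\ell)\|\le a\gamma^2\|\bar x\|+E^{-4}(2+\|\bar x\|)\le4e^{2n}E^{-4}\|\bar x\| .
\]
The GD map of $F$ is nonexpansive, and $4e^{2n}L\le E$. Therefore
\begin{equation}\label{eq:shadow}
\|w_\ell-\hat w_\ell\|\le\eta E^{-3}\|\bar x\|\qquad(0\le\ell\le L).
\end{equation}
The coordinates $z$ and $\zeta$ vanish at $\hat w_\ell$. By \eqref{eq:far} and \eqref{eq:shadow}, the argument of the cutoff in \eqref{eq:h} is less than one at $w_\ell$. So the cutoff equals one in a neighborhood of each $w_\ell$.

\emph{Step 2: different steps have different addresses.}
Put $\hat\tau_i=\tau(A^i\bar x)$ for $|i|\le L$. By \eqref{eq:far} and the bounds on the spectrum of $A$,
\[
(1-\eta\|H\|)^2\le\frac{\rho(A^{i+1}\bar x)^2}{\rho(A^i\bar x)^2}\le1-\frac\eta2 .
\]
Hence $10\le\hat\tau_i-\hat\tau_{i+1}\le80\|H\|\le20\beta$. Any two of the $\hat\tau_i$ therefore differ by at least $10$ and at most $N-10$.

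For $0\le j,\ell\le L$, inequalities \eqref{eq:inverse}, \eqref{eq:far} and \eqref{eq:shadow} give
\[
\|A^{-j}\bar w_\ell-A^{\ell-j}\bar x\|\le\eta E^{-2}\rho(A^{\ell-j}\bar x).
\]
Since $\rho$ is $1$-Lipschitz, $|\tau(A^{-j}\bar w_\ell)-\hat\tau_{\ell-j}|\le80E^{-2}\le1/2$. Now \eqref{eq:address} shows that, for $0\le i,j,\ell\le L$,
\begin{equation}\label{eq:read}
\big\langle W(\tau(A^{-j}\bar w_\ell)),X(\tau(\bar w_i))\big\rangle=
\begin{cases}1,&i=\ell-j,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 3: cancellation.}
Suppose that $w_0,\dots,w_\ell\in V_t$, where $\ell\le L$. At these points $\zeta=0$. By (S2), the terms $h_{t'}$ with $t'>t$ have zero gradient there. By (S1), the terms with $t'<t$ depend only on $P_Uw$, and $h_t$ does not depend on $y$. So for $i<\ell$ the following recursions hold exactly:
\[
y_{i+1}=Gy_i+\eta a\,\xi_ie_1,\qquad z_{i+1}=(1-\eta)z_i+\eta\gamma\,\xi_iX(\tau(\bar w_i)).
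\]
Since $y_0=0$ and $z_0=0$,
\[
(y_\ell)_m=\eta a\sum_{j=1}^\ell k_j\xi_{\ell-j},\qquad
z_\ell=\eta\gamma\sum_{j=1}^\ell(1-\eta)^{j-1}\xi_{\ell-j}X(\tau(\bar w_{\ell-j})).
\]
By \eqref{eq:read}, the inner product $\langle W(\tau(A^{-j}\bar w_\ell)),z_\ell\rangle$ equals $\eta\gamma(1-\eta)^{j-1}\xi_{\ell-j}$ for $1\le j\le\ell$, and it is zero for $j>\ell$. Hence
\[
\partial_\zeta F(w_\ell)=-a(y_\ell)_m+\eta a^2\sum_{j=1}^\ell k_j\xi_{\ell-j}=0 .
\]
The derivatives with respect to later chain coordinates and later tapes vanish by (S1), (S2) and the form of $Q$. Thus $\nabla F(w_\ell)\in V_t$ and $w_{\ell+1}\in V_t$. The lemma follows by induction.
\end{proof}

\section{Related Work}

\subsection{Connection to Earlier Bounds}

\emph{Upper bounds.} For identical convex clients and exact gradients, Khaled et al.\ \cite{khaled} prove an error bound $O(\beta\|w^0-w^*\|^2/(LR^2))$ for local GD with outer Nesterov momentum. Restarting gives $O(u\sqrt{\kappa/L})$ rounds under strong convexity. Theorem~\ref{thm:upper} improves this to $O(1+u\sqrt{\kappa/(L\min\{L,n\})})$, at the price of a Lipschitz Hessian and $MD\le\mu$, and it also allows heterogeneous clients. The methods of \cite{kovalev,sdane} attain the optimal dependence $\sqrt{\delta/\mu}$ by solving local proximal problems, with accelerated solvers for the best local cost. They lie outside Definition~\ref{def:model}. Our outer loop is of the same type as theirs.

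\emph{Extrapolation.} The trade-off between a small residual polynomial and small coefficients is due to \cite{scieur,barre}. These works bound particular extrapolation rules from above. The scale $\sqrt{Ln}$ is familiar as the degree needed to approximate a high power or an exponential to accuracy $e^{-n}$ \cite{nr,aa22}. Such approximations do not by themselves limit a method that receives exact gradients, as the case $M=0$ shows.

\emph{Lower bounds.} The terms $u\sqrt\kappa/L$ and $u/\log(1+\sqrt{\mu/\delta})$ come from the constructions of \cite{ny,nesterov,arjevani}. The bounds of \cite{woodworth} allow arbitrary local queries, and their additional terms come from gradient noise. The sharp bounds of \cite{tovmasyan} concern specified versions of SCAFFOLD. To our knowledge, the term $u\sqrt{\kappa/(Ln)}$ and the construction behind Lemma~\ref{lem:confine} are new. The general idea of storing information in spare coordinates of a GD iterate has been used in lower bounds on generalization \cite{ssk}.

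\subsection{Further Discussion}

\emph{Inexact gradients.} The same obstruction applies to exactly quadratic losses. Suppose that only gradients are reported, and that every gradient evaluation, including those in the local steps, may carry an adversarial error of at most $\varsigma\mu(D+\|w\|)$, where $0<\varsigma\le1$. Apply the construction with $MD/\mu=\varsigma$. By Lemma~\ref{lem:small}, $\nabla F$ is an admissible inexact gradient of $Q$. By Lemma~\ref{lem:chain}, the output is not an $\epsilon$-solution for $Q$. So, in the parameter range of Theorem~\ref{thm:lower}, the last term of \eqref{eq:rate} remains a lower bound with $n=\log(1/(\epsilon\varsigma))$.

\emph{Distant starts.} Step 1 in the proof of Theorem~\ref{thm:upper} does not use $MD\le\mu$, so Algorithm~\ref{alg} converges from every start. Testing $m=1$ in \eqref{eq:lambda} shows that $D_t$ is halved within $O(\sqrt{\kappa/L+\delta/\mu+MD_t/\mu})$ iterations. This bounds the cost of reaching the region $MD_t\le\mu$. We do not claim that this initial cost is optimal.

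\end{document}
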